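# Linear-Time Approximation Schemes for Dense Subtensor Mining under Arithmetic and Geometric Average Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** How close to the densest subtensor can an algorithm get with constant work per tuple? Shin, Hooi and Faloutsos proved that their M-ZOOM algorithm attains $1/N$ of the optimal arithmetic average mass in an order-$N$ tensor. Later methods attain $1-\varepsilon$ but pay logarithmic factors, except on undirected graphs. For geometric average mass, the best known scheme solves $O(\log^{N-1}L)$ subproblems, where $L$ is the longest mode. We present M-SIEVE, a deterministic word-RAM algorithm for nonnegative tensors given as lists of tuples. It is **(1) Linear:** for fixed $N$ and $\varepsilon$, its time is proportional to the number of tuples. **(2) Near-optimal:** it attains $1-\varepsilon$ of the optimum under either measure. **(3) Size-aware:** given a lower size bound, it attains $1/2-\varepsilon$ for the arithmetic measure and $0.575-\varepsilon$ for the geometric one. The time per tuple is $(N/\varepsilon)^{O(1)}$ for the arithmetic measure and $(N/\varepsilon)^{O(N)}$ for the geometric one. The case $N=2$ gives a linear-time approximation scheme for the directed densest subgraph problem.

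**Key words:** tensor, dense subtensor, directed densest subgraph, linear time, Sperner's lemma

## 1. INTRODUCTION

Suppose that a log records which account edited which page in which hour. Coordinated activity appears as a small block of the resulting tensor that carries a large mass. How accurately can such a block be located if each record may be handled only a constant number of times?

Shin, Hooi and Faloutsos [2017] answer with M-ZOOM, which peels off one attribute value at a time. Their main theorem gives a ratio of $1/N$ for *arithmetic* average mass, and a variant gives $1/(N+1)$ under a lower size bound. Neither covers *geometric* average mass, the measure behind their most accurate intrusion-detection results.

The ratio has since been raised to $1-\varepsilon$ for both measures, but not in linear time for tensors. Grigorescu and Taziki [2026] recently reached linear time for unweighted undirected graphs. The geometric measure poses a further obstacle. It becomes a linear problem only after one guesses the shape of the optimal block, and the best known scheme tries $O((\log L/\sqrt\varepsilon)^{N-1})$ shapes [Chen et al. 2026]. Even a linear-time routine for each shape would leave a factor $\log^{N-1}L$.

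We remove this factor. One greedy pass gives each tuple a label, which determines the guesses for which that tuple must be kept. Using Sperner's lemma, we show that an average tuple is kept for only a constant number of the guesses that are tried. The resulting algorithm, M-SIEVE, has the following guarantees for fixed $N\ge2$ and $\varepsilon$ on a word RAM.

- **Near-optimal in linear time:** it attains $1-\varepsilon$ for both measures in $O(|\mathcal R|)$ time, where $|\mathcal R|$ is the number of tuples (Theorem 2).
- **Lower size bounds:** in the same time, it attains $1/2-\varepsilon$ for the arithmetic measure and $0.575-\varepsilon$ for the geometric measure (Theorem 3).

To our knowledge, no linear-time scheme was known for the geometric measure, even for $N=2$.

**Table I: Guarantees for fixed $N$ and $\varepsilon$.**

| Measure | Method | Input | Ratio | Time |
|---|---|---|---|---|
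| Arithmetic | Shin et al. 2017 | tensor | $1/N$ | $O(\lvert\mathcal R\rvert\log L)$ |
| | Chekuri et al. 2022 | hypergraph | $1-\varepsilon$ | linear × polylog |
| | Grigorescu and Taziki 2026 | unweighted graph | $1-\varepsilon$ | linear |
| | **Theorem 2** | tensor | $1-\varepsilon$ | **linear** |
| Geometric | Chekuri et al. 2022 | digraph | $1-\varepsilon$ | linear × polylog |
| | Chen et al. 2026 | $N$-partite | $1-\varepsilon$ | $O(\log^{N-1}L)$ subproblems |
| | **Theorem 2** | tensor | $1-\varepsilon$ | **linear** |
| Arithmetic, lower size bound | Shin et al. 2017 | tensor | $1/(N+1)$ | $O(\lvert\mathcal R\rvert\log L)$ |
| | Grigorescu and Taziki 2026 | unweighted graph | $1/2-\varepsilon$ | linear × $\log^2$ |
| | **Theorem 3** | tensor | $1/2-\varepsilon$ | **linear** |
| Geometric, lower size bound | **Theorem 3** | tensor | $0.575-\varepsilon$ | **linear** |

Section 2 fixes the notation. Section 3 treats a single guess, and Section 4 treats all guesses together. Section 5 derives the guarantees for subtensors. Sections 6 and 7 give related work and conclusions, and the Appendix contains the deferred proofs.

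## 2. NOTATIONS AND DEFINITIONS

### 2.1. Definitions and Notations

Logarithms are base 2, $[n]=\{1,\dots,n\}$, and $z_+=\max\{z,0\}$. We write $\mathbf 1$ for the all-ones vector and compare vectors coordinatewise. Throughout, $0<\varepsilon\le1/2$.

A relation $\mathcal R$ is a list of tuples with $N\ge2$ dimension attributes and a nonnegative measure $X$. The values occurring in attribute $n$ form the set $\mathcal R_n$ and are numbered $1,\dots,|\mathcal R_n|$. Put $L=\max_n|\mathcal R_n|$.

A *subtensor* $\mathcal B$ is specified by nonempty sets $\mathcal B_n\subseteq\mathcal R_n$. Its *mass* $M_{\mathcal B}$ is the total measure of the tuples in $\mathcal B_1\times\dots\times\mathcal B_N$. Its *size* is $S_{\mathcal B}=\sum_n|\mathcal B_n|$, and its *volume* is $V_{\mathcal B}=\prod_n|\mathcal B_n|$.

We use a word RAM with standard arithmetic and bitwise operations and words of $\Omega(\log(N|\mathcal R|/\varepsilon))$ bits. Each measure value is an integer that fits in a word.

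### 2.2. Density Measures

**Definition 1 (Average masses** [Shin et al. 2017]**).**
$$\rho_{ari}(\mathcal B)=\frac{M_{\mathcal B}}{S_{\mathcal B}/N},\qquad \rho_{geo}(\mathcal B)=\frac{M_{\mathcal B}}{V_{\mathcal B}^{1/N}}.$$

For the adjacency matrix of a digraph, $\rho_{geo}$ is the density of Kannan and Vinay [1999].

### 2.3. Problem Definition

**Problem 1 (Densest Subtensor).** **Given** $\mathcal R$ and $\rho\in\{\rho_{ari},\rho_{geo}\}$, **find** a subtensor that maximizes $\rho$.

**Problem 2 (Lower Size Bound).** **Given** also an integer $1\le S_{min}\le S_{\mathcal R}$, **find** a subtensor that maximizes $\rho$ **among** those of size at least $S_{min}$.

We reduce both problems to the following one.

**Problem 3 (Grouped Density).** **Given** a hypergraph with these properties:

- Its vertex set $V$ is partitioned into groups $V_1,\dots,V_G$, and no vertex is isolated.
- It has $m\ge1$ edges, possibly parallel. Each edge meets every group and has at most $r$ vertices, where $r\ge\max\{G,2\}$.
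- The edge weights $w_e$ and vertex costs $c(v)$ are positive integers bounded by $(rm/\varepsilon)^{O(1)}$.

For $U\subseteq V$, let $U_g=U\cap V_g$, $c(U)=\sum_{v\in U}c(v)$ and $M(U)=\sum_{e\subseteq U}w_e$. **Find** $U$ that maximizes
$$\rho(U)=M(U)\Big/\prod_{g=1}^G c(U_g)^{1/G},$$
where $\rho(U)=0$ if $M(U)=0$.

Let $\lambda$ be the optimum of Problem 3. Put $\omega=\log(rm/\varepsilon)$; words have $\Omega(\omega)$ bits. A *cell* is a vector $x\in\mathbb Z^G$, and its *height* is $h(x)=\sum_gx_g$. By the AM–GM inequality, every set $U$ and every cell $x$ satisfy
$$M(U)\le\lambda\,2^{-h(x)/G}\cdot\frac1G\sum_{g}2^{x_g}c(U_g).\tag{1}$$

The algorithms take an integer accuracy parameter $q\ge8$, and we put $\delta=1/q$.

## 3. PROPOSED METHOD: BALANCE (TESTING ONE GUESS)

### 3.1. Algorithm

BALANCE receives a nonempty set $E'$ of edges and positive rational capacities $b(v)$. It tries to distribute the weight of each edge among its vertices without exceeding the capacities by much.

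Each vertex has an integer *level* $\ell(v)$. A *lowest* vertex of an edge is one of minimum level in that edge. For each incidence $v\in e$, we store a *fresh* share and a *stale* share of $w_e$. The sum of all shares at $v$ is $\mathrm{held}(v)$. Let $V'$ be the set of vertices covered by $E'$, and let $d(v)$ be the number of edges of $E'$ that contain $v$.

**Algorithm 1: BALANCE$(E',b,q)$**

1. For $v\in V'$, set $\kappa(v)=d(v)+q$, $\ell(v)=q\lceil\log(\kappa(v)/b(v))\rceil$ and $k_v=0$. Set $T=q\lceil\log 2q\rceil$.
2. Give the whole weight of each edge, as a fresh share, to one of its lowest vertices.
3. While some $v$ has $\mathrm{held}(v)>(1+\delta)b(v)$, do one of the following.
   - *Raise.* If $v$ has no positive stale share, increase $\ell(v)$ and $k_v$ by one and make all shares at $v$ stale. Return DENSE if now $\sum_u\kappa(u)k_u\ge T\sum_u\kappa(u)$.
   - *Push.* Otherwise, take a positive stale share at $v$, say an amount $x$ of edge $e$. If $v$ is a lowest vertex of $e$, make this share fresh. If not, move $\min\{x,\mathrm{held}(v)-b(v)\}$ of it to the fresh share of $e$ at a lowest vertex of $e$.
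4. Return SPARSE.

The work caused by one raise of $v$ is $O(r\kappa(v))$. The initial levels are chosen so that $v$ starts with potential $b(v)2^{\ell(v)/q}\approx\kappa(v)$. Much work therefore forces a large potential, which in turn exposes a dense set.

### 3.2. Complexity and Accuracy Analyses

Let $M'(U)$ be the weight of the edges of $E'$ inside $U$, and let $b(U)=\sum_{v\in U}b(v)$.

**Lemma 1.** *Algorithm 1 performs $O(r^2|E'|q^2\log q)$ operations.*

*(a) If it returns* SPARSE, *then $M'(U)\le(1+\delta)b(U)$ for every $U$.*

*(b) If it returns* DENSE, *then some nonempty $U$ has $M'(U)\ge(1-2\delta)b(U)$. Such a set can be computed from the final levels within the same bound, plus time linear in the spread of the initial levels.*

*Proof.* See Appendix A.1. ∎

## 4. PROPOSED METHOD: M-SIEVE (MULTIDIMENSIONAL SIEVE)

### 4.1. Algorithm

A *guess* is a vector $\theta\in\mathbb R_{>0}^G$. It defines capacities $b_\theta(v)=\theta_gc(v)/G$ for $v\in V_g$, and it has *value* $\gamma(\theta)=(\prod_g\theta_g)^{1/G}$. By AM–GM,
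$$b_\theta(U)\ge\gamma(\theta)\prod_gc(U_g)^{1/G}.\tag{2}$$

The *guesses of a cell* $a$ are the $q^G$ vectors with $\theta_g=2^{a_g}(1+i_g/q)$, where $i_g\in\{0,\dots,q-1\}$. They satisfy
$$2^{h(a)/G}\le\gamma(\theta)<2^{h(a)/G+1}.\tag{3}$$

M-SIEVE first labels the edges with cells. It then uses the labels to choose the edges on which each guess is tested.

**Labeling.** Sort the edges by nondecreasing weight. Let $D(e,v)$ be the total weight of the edges that contain $v$ and come no later than $e$. The *anchor* $u(e)$ is the cell with
$$u_g(e)=\min\{i\in\mathbb Z:\ 2^ic(v)\ge D(e,v)\text{ for some }v\in e_g\},\qquad e_g=e\cap V_g .$$

Put $K=\lceil\log m\rceil+\lceil\log\max_vc(v)\rceil+2$ and $W=G^2\lceil\log K\rceil$. The *window* of $e$ consists of the cells $p$ with $u(e)-W\mathbf 1\le p\le u(e)$.

For $v\in V_g$ and a cell $p$, let $\mathrm{cap}(v,p)=2^{p_g}c(v)$. We keep a counter $\mathrm{load}(v,p)$, initially zero. When $e$ is processed, a vertex $v\in e$ is *open at* $p$ if
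$$\mathrm{load}(v,p)<\mathrm{cap}(v,p)\quad\text{and}\quad w_e\le\mathrm{cap}(v,p).$$
The cell $p$ is *free* for $e$ if each $e_g$ contains a vertex that is open at $p$.

**Algorithm 2: LABEL.** For each edge $e$ in sorted order:

1. Let $p(e)$ be a free cell of minimum height in the window of $e$.
2. For each $g$, choose a vertex $v_g(e)\in e_g$ that is open at $p(e)$, and add $w_e$ to $\mathrm{load}(v_g(e),p(e))$.

Just before $e$ is processed, $\mathrm{load}(v,p)+w_e\le D(e,v)$ for all $v\in e$ and all $p$. Hence
$$p_g\ge u_g(e)\ \Longrightarrow\ e_g\text{ contains a vertex that is open at }p.\tag{4}$$
In particular the anchor is free, so step 1 is well defined. The definition of openness also ensures that, at all times,
$$\mathrm{load}(v,p)<2\,\mathrm{cap}(v,p).\tag{5}$$

**Sieving.** Put $J=\lceil2\log(5Gq(2G)^{2G})\rceil$. For a cell $a$, define
$$E_a=\Big\{e:\ a\le p(e)+\big(J+(h(p(e))-h(a))_+\big)\mathbf 1\Big\}.$$
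An edge $e$ lies in some $E_a$ with $h(a)=s$ exactly when $s\le h(p(e))+GJ$.

**Algorithm 3: M-SIEVE$(q)$**

1. Run LABEL.
2. Visit the heights $s$ in decreasing order, starting at $\max_eh(p(e))+GJ$. For each cell $a$ with $h(a)=s$ and $E_a\ne\emptyset$, and each guess $\theta$ of $a$, run BALANCE$(E_a,b_\theta,q)$.
3. Let $s_1$ be the first height at which a call returns DENSE. Stop after finishing height $s_1-G+1$.
4. Among the calls that returned DENSE, take one with the largest $\gamma(\theta)$. Return its set from Lemma 1(b).

### 4.2. Efficient Implementation of M-SIEVE

Scanning every window would cost a factor $(\log\log m)^G$. We avoid this by examining a window with a few word operations.

**Lemma 2.** *Algorithm 2 can be implemented in $r^{O(G)}m/\varepsilon$ time.*

*Proof.* Radix sort orders the weights in $O(rm/\varepsilon)$ time. A table indexed by strings of $\lfloor\omega/2\rfloor$ bits lets us find the first or last set bit of an $O(\omega)$-bit string in constant time. Integer logarithms therefore take constant time, and running sums give all anchors in $O(rm)$ time.

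Partition $\mathbb Z^G$ into cubic *tiles* of side $W+1$, each with $Z=(W+1)^G$ cells. A window meets at most $2^G$ tiles. We have $W=O(G^2\log\omega)$ and $(\log\omega)^{2G}\le(2G)^{2G}\omega$, so $Z^2\le r^{O(G)}\omega$. Thus a string of $Z^2$ bits occupies $r^{O(G)}$ words. Number the positions in a tile by nondecreasing height, in the same way for all tiles.

List the triples $(v,\tau,e)$ in which $v\in e$ and the tile $\tau$ meets the window of $e$. There are at most $2^Grm$ of them. Radix sorting them creates one record for each pair $(v,\tau)$ that occurs, together with pointers from the edges to their records. A record contains:

- a $Z$-bit mask of the cells of $\tau$ at which $\mathrm{load}(v,\cdot)\ge\mathrm{cap}(v,\cdot)$;
- a growing array of the nonzero loads;
- a packed vector of $Z$ indices into this array, each of $\lceil\log(Z+1)\rceil$ bits.

Creating or updating a record takes $r^{O(G)}$ amortized time.

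Precompute the masks of the $G(W+2)$ coordinate half-spaces within a tile. The condition $w_e\le\mathrm{cap}(v,p)$ is a half-space $p_g\ge i$. A window is an intersection of such half-spaces and their complements. So $O(r)$ Boolean operations on masks give the free cells of the window that lie in one tile, and the first set bit gives one of minimum height. Comparing at most $2^G$ tiles yields $p(e)$ in $r^{O(G)}$ time. All tables fit within the stated time bound. ∎

### 4.3. Complexity and Accuracy Analyses

The central fact is that few labels are much higher than $G\log\lambda$, although LABEL does not know $\lambda$. We use Sperner's lemma in the following form.

**Sperner's lemma** [Sperner 1928; Kuhn 1960]**.** *Let $n\ge1$. Color every $z\in\mathbb Z_{\ge0}^G$ with $h(z)=n$ by an index $g$ such that $z_g>0$. Then there are points $z^1,\dots,z^G$ of colors $1,\dots,G$ whose pairwise $\ell_\infty$ distances are at most $1$.*

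This is the usual lemma for Kuhn's triangulation. In partial-sum coordinates, two vertices of one small simplex differ by plus or minus a 0/1 vector, which gives the distance bound.

**Lemma 3 (Height of the labels).** *Let $\Gamma=16r+8\cdot3^G$. For every integer $t$,*
$$|\{e:h(p(e))>t\}|\le\Gamma\,\lambda2^{-t/G}\,m .$$

*Proof.* Put $\eta=\lambda2^{-t/G}$. An edge has *class* $j$ if $2^j\le w_e<2^{j+1}$. Let $M_j$ be the total weight of the edges of class at most $j$. Fix $j$, and consider the edges of class $j$ with $h(p(e))>t$. Each has $h(u(e))>t$, because $p(e)\le u(e)$. Call such an edge *far* if $h(u(e))>t+W$, and *near* otherwise.

*Far edges.* In class $j$ we have $2^j\le D(e,v)<m2^{j+1}$. Each anchor coordinate therefore takes at most $K$ values, and at most $K^G$ anchors occur.

Fix an anchor $x$, and let $U$ be the union of the far edges with that anchor. Let $D_j(v)$ be the weight of the edges of class at most $j$ that contain $v$. By minimality in the definition of the anchor, every $v\in U_g$ has $2^{x_g}c(v)<2D_j(v)$. Moreover, $\sum_vD_j(v)\le rM_j$. By (1), these edges weigh at most
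$$\eta\,2^{-W/G}\cdot2rM_j\le\eta\,K^{-G}\cdot2rM_j .$$
Hence all far edges together weigh at most $2r\eta M_j$.

*Near edges.* Let $e$ be near, and consider the moment at which it is processed. Every cell $p\le u(e)$ of height $t$ lies in its window. None of these cells is free, since $h(p(e))>t$. Color each such $p$ by a group $g$ in which no vertex of $e_g$ is open at $p$. By (4), this color satisfies $u_g(e)-p_g>0$.

Apply Sperner's lemma to the points $z=u(e)-p$. We obtain cells $p^1,\dots,p^G$ of height $t$, at pairwise distance at most 1, such that no vertex of $e_g$ is open at $p^g$. Put $x(e)=p^1$.

Let $\mathrm{load}_j$ denote the loads after all edges of class at most $j$ have been processed. Loads never decrease. Writing $x=x(e)$, every $v\in e_g$ therefore satisfies
$$2^{x_g}c(v)\le2\,\mathrm{cap}(v,p^g)\le2w_e+2\sum_{\|p-x\|_\infty\le1}\mathrm{load}_j(v,p).\tag{6}$$

For a cell $x$ of height $t$, let $F_x$ be the set of near edges with $x(e)=x$. Let $w(F_x)$ be their weight and $U$ their union. Apply (6) once to each vertex of $U$, using any edge of $F_x$ that contains it. Then (1) gives
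$$w(F_x)\le M(U)\le\frac\eta G\Big(2r\,w(F_x)+2\sum_{\|p-x\|_\infty\le1}\ \sum_v\mathrm{load}_j(v,p)\Big).$$

Now sum over $x$. We have $\sum_xw(F_x)\le M_j$ and $\sum_{v,p}\mathrm{load}_j(v,p)=GM_j$, and each $p$ occurs for at most $3^G$ cells $x$. So the near edges weigh at most $(2r+2\cdot3^G)\eta M_j$.

*From weight to number.* In class $j$, at most $(4r+2\cdot3^G)\eta M_j2^{-j}$ edges have a label higher than $t$. An edge of class $i$ contributes $w_e\sum_{j\ge i}2^{-j}<4$ to $\sum_jM_j2^{-j}$. That sum is thus at most $4m$, and the lemma follows. ∎

The next two lemmas show that the sieve discards little mass and keeps few edges. Let $M^a(U)$ be the weight of the edges of $E_a$ inside $U$.

**Lemma 4 (Little mass is lost).** *For every cell $a$, guess $\theta$ of $a$, and set $U\subseteq V$, we have $M^a(U)\ge M(U)-\delta\,b_\theta(U)$.*

*Proof.* See Appendix A.2. ∎

**Lemma 5 (Few edges are kept).** *Let $s_0=\lceil G\log\lambda\rceil-3G$. Then*
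$$\sum_{a:\,h(a)\ge s_0}|E_a|\le m\,(r\log q)^{O(G)} .$$

*Proof.* See Appendix A.3. ∎

**Theorem 1 (Guarantee for Problem 3).** *A set $U$ with $\rho(U)\ge(1-\varepsilon)\lambda$ can be found deterministically in $m(r/\varepsilon)^{O(G)}$ time. If $G=1$ and $r$ is fixed, $O(m\varepsilon^{-2}\log^2(1/\varepsilon))$ time suffices.*

*Proof.* We analyze Algorithm 3 for any integer $q$ with $8\le q\le\lceil8/\varepsilon\rceil$.

*Accuracy.* Let $U^*$ be optimal, and put $\theta_g^*=M(U^*)/c(U_g^*)$. Then $\gamma(\theta^*)=\lambda$ and $b_{\theta^*}(U^*)=M(U^*)$.

Round each $\theta^*_g/(1+3\delta)$ down to the nearest number of the form $2^n(1+i/q)$ with $n\in\mathbb Z$ and $i\in\{0,\dots,q-1\}$. This gives a guess $\theta^\circ$ of some cell $a^\circ$. Consecutive numbers of this form have ratio at most $1+\delta$, so
$$\gamma(\theta^\circ)\ge\frac{\lambda}{(1+\delta)(1+3\delta)}\ge(1-4\delta)\lambda\ge\lambda/2 .$$

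We also have $M(U^*)\ge(1+3\delta)b_{\theta^\circ}(U^*)$. Lemma 4 then gives $M^{a^\circ}(U^*)\ge(1+2\delta)b_{\theta^\circ}(U^*)$. Thus $E_{a^\circ}$ is nonempty, and by Lemma 1(a) the call for $\theta^\circ$ returns DENSE if it is made. In particular, $s_1$ exists and $s_1\ge h(a^\circ)$.

If that call is not made, then $h(a^\circ)\le s_1-G$. By (3), a successful guess at height $s_1$ then has value larger than $\gamma(\theta^\circ)$. In both cases, the guess selected in step 4 has value at least $\gamma(\theta^\circ)$. By Lemma 1(b) and (2), the output has density at least
$$(1-2\delta)(1-4\delta)\lambda\ge(1-6\delta)\lambda .$$

*Time.* From (3) and $\gamma(\theta^\circ)\ge\lambda/2$ we get $h(a^\circ)>G\log\lambda-2G$. Hence every visited height is at least $s_0$, and Lemma 5 applies.

Bucket the edges by $h(p(e))+GJ$. At height $s$, only the edges for which this number is at least $s$ are active, and each belongs to at least one $E_a$. For an active edge, the relevant cells $a$ correspond to the nonnegative integer vectors
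$$p(e)+\big(J+(h(p(e))-s)_+\big)\mathbf 1-a$$
with a prescribed coordinate sum. These can be listed in $O(G)$ time each. We group the pairs $(a,e)$ by $G$ passes of bucket sort.

All label coordinates, visited heights and listed cell coordinates have absolute value at most $r^{O(1)}\omega$. Empty buckets therefore cost $r^{O(1)}\omega^2\le r^{O(1)}m/\varepsilon$ in total. After clearing denominators, the numbers in each call occupy $r^{O(1)}$ words.

Each nonempty $E_a$ is used in $q^G$ calls. By Lemmas 1 and 5, all calls take $m(rq)^{O(G)}$ time. A set is extracted only once, and the spread of its initial levels is at most $qr^{O(1)}\omega$. With Lemma 2, the total time is
$$r^{O(G)}m/\varepsilon+m(rq)^{O(G)}.\tag{7}$$
Taking $q=\lceil8/\varepsilon\rceil$ proves the first claim.

*The case $G=1$ with $r$ fixed.* First run Algorithm 3 with $q=16$. By (7), this gives a set of density $\mu\in[\lambda/2,\lambda]$ in $O(m/\varepsilon)$ time.

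Now let $q=\lceil8/\varepsilon\rceil$ and $\theta_i=\mu(1+i/q)$ for $0\le i\le q$. Maintain indices $i<i'$ such that a set of density at least $(1-2\delta)\theta_i$ is known and $\lambda\le(1+\delta)\theta_{i'}$. Initially $(i,i')=(0,q)$.

By Lemma 1, one call to BALANCE on all edges, at a middle index, replaces one endpoint. After $O(\log q)$ calls we have $i'=i+1$. The known set then has density at least $(1-2\delta)(1+\delta)^{-2}\lambda\ge(1-\varepsilon)\lambda$. These calls take $O(mq^2\log^2q)$ time. ∎

## 5. GUARANTEES FOR DENSE SUBTENSORS

We first reduce to small positive weights. If all measure values are zero, there is nothing to prove. Otherwise, let $X_{max}$ be the largest value and put $\Lambda=\lceil|\mathcal R|^2/\varepsilon\rceil$. Replace each value $X$ by the weight $1+\lfloor\Lambda X/X_{max}\rfloor$.

After rescaling by $X_{max}/\Lambda$, each value has increased by at most $X_{max}/\Lambda$. The denominators in Definition 1 lie in $[1,|\mathcal R|]$, so each density has increased by at most $\varepsilon X_{max}/|\mathcal R|$. The whole tensor is feasible in both problems and has density at least $X_{max}/|\mathcal R|$. The replacement therefore costs at most $\varepsilon$ in the approximation ratio. Below we assume it has been made, and we rescale $\varepsilon$ by a constant.

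**Theorem 2 ($(1-\varepsilon)$-Approximation Guarantee for Problem 1).** *In the model of Section 2.1, a subtensor with density at least $1-\varepsilon$ times the optimum can be found deterministically*

*(a) for $\rho_{ari}$, in $|\mathcal R|(N/\varepsilon)^{O(1)}$ time, and in $O(|\mathcal R|\varepsilon^{-2}\log^2(1/\varepsilon))$ time for fixed $N$;*

*(b) for $\rho_{geo}$, in $|\mathcal R|(N/\varepsilon)^{O(N)}$ time.*

*Proof.* Create a unit-cost vertex for each value of each attribute, and an edge for each tuple. Then $r=N$ and $m=|\mathcal R|$. With all vertices in one group, the objective of Problem 3 is $\rho_{ari}/N$. With one group per attribute, it is $\rho_{geo}$. Apply Theorem 1. ∎

Taking $N=2$ in part (b) gives a $(1-\varepsilon)$-approximate directed densest subgraph in $O(n)+m\,\varepsilon^{-O(1)}$ time, for a digraph with $n$ vertices and $m$ arcs.

**Theorem 3 (Approximation Guarantees for Problem 2).** *Within the respective time bounds of Theorem 2, one can find a subtensor of size at least $S_{min}$ whose density, relative to the optimum of Problem 2, is at least*

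*(a) $1/2-\varepsilon$ for $\rho_{ari}$;*

*(b) $\beta_N-\varepsilon$ for $\rho_{geo}$, where $\beta_N=\exp\!\big(-\tfrac{N+1}{\mathrm eN}\big)>0.575$.*

*Proof.* Let $\mathcal B^*$ be optimal for Problem 2.

(a) Take the one-group instance from Theorem 2, and add to every edge one common vertex of cost $S_{min}$. Every set of positive mass contains this vertex. The objective is therefore $M_{\mathcal B}/(S_{\mathcal B}+S_{min})$, and its optimum is at least $M_{\mathcal B^*}/(2S_{\mathcal B^*})$.

Apply Theorem 1, and add arbitrary attribute values until the size is at least $S_{min}$. The mass does not decrease, and the final size is at most $S_{\mathcal B}+S_{min}$. This gives the ratio $(1-\varepsilon)/2$.

(b) Write $L_n=|\mathcal R_n|$. Enumerate the at most $N2^{N-1}$ pairs $(A,f)$ with $A\subset[N]$, $f\in[N]\setminus A$ and
$$k:=S_{min}-\sum_{n\in A}L_n\in[1,L_f].$$
For each pair, modify the $N$-group instance from Theorem 2 as follows.

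- For each $n\in A$, merge group $n$ into a single vertex of cost $L_n$.
- Add to group $f$ a vertex of cost $k$, and put it in every edge.

Apply Theorem 1 to obtain a set $U$. It has positive mass, so it contains all the new vertices. Form a subtensor by taking all of $\mathcal R_n$ for $n\in A$, and the attribute values in $U$ for the other attributes. Pad attribute $f$ to $k$ values if it has fewer.

This subtensor has size at least $S_{min}$, mass at least $M(U)$, and volume at most $\prod_nc(U_n)$. Its geometric density is therefore at least $\rho(U)$. Return the best subtensor over all pairs.

It remains to find a pair whose optimum is at least $\beta_N\rho_{geo}(\mathcal B^*)$. Put $x_n=|\mathcal B_n^*|$, and renumber the attributes so that $x_1\ge\dots\ge x_N$. Let $f$ be the first index with $L_1+\dots+L_f\ge S_{min}$, and let $A=[f-1]$. This pair is enumerated. Since $S_{min}\le\sum_nx_n$,
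$$k+\sum_{n<f}(L_n-x_n)=S_{min}-\sum_{n<f}x_n\le(N-f+1)\,x_f .$$

The set that corresponds to $\mathcal B^*$ in this instance has mass at least $M_{\mathcal B^*}$. The product of its group costs, divided by $V_{\mathcal B^*}$, is
$$\Big(1+\frac k{x_f}\Big)\prod_{n<f}\frac{L_n}{x_n}\le\Big(1+\frac k{x_f}\Big)\prod_{n<f}\Big(1+\frac{L_n-x_n}{x_f}\Big)\le\Big(\frac{N+1}f\Big)^f\le\exp\Big(\frac{N+1}{\mathrm e}\Big).$$
The second inequality is AM–GM, and the third maximizes over real $f>0$. Taking $N$-th roots gives the factor $\beta_N$. Finally, $\beta_N$ increases with $N$, and $\beta_2>0.575$. ∎

## 6. RELATED WORK

**Arithmetic density.** Goldberg [1984] solved the graph problem exactly with flows, and Charikar [2000] analyzed peeling. Shin et al. [2017] carried peeling over to tensors. Chekuri, Quanrud and Torres [2022] gave near-linear approximation schemes for graphs and hypergraphs, and Nguyen and Ene [2024] gave further schemes for graphs. All of these schemes have logarithmic overhead.

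The closest result to Theorem 2(a) is the $O((n+m)\varepsilon^{-3}\log(1/\varepsilon))$ algorithm of Grigorescu and Taziki [2026] for unweighted undirected graphs. It uses blocking flows to shrink the graph repeatedly. Theorem 1 covers that case and also allows weights, vertex costs and hyperedges.

BALANCE is a push–relabel procedure in the sense of Goldberg and Tarjan [1988], and it extracts its set by Charikar's threshold rounding. Nonuniform starting weights are a familiar device in positive linear programming [Luby and Nisan 1993; Young 2001].

**Geometric density.** Guessing the shape of the optimum goes back to Charikar [2000]. Bahmani, Goel and Munagala [2014] and Chekuri et al. [2022] obtain near-linear schemes for digraphs from logarithmically many guesses. Khuller and Saha [2009] proposed a linear-time $1/2$-approximation, but Ma et al. [2020] gave a counterexample to its guarantee.

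Mitrović and Pan [2026] give a randomized $\tilde O(n)$-time scheme for digraphs with oracle access. It is sublinear on dense digraphs but keeps logarithmic factors on sparse ones. Their streaming algorithm discards the first few edges at each vertex, and our anchors rest on a similar use of running degrees.

The closest result to Theorem 2(b) is that of Chen et al. [2026], who cover the shapes by a polylogarithmic net and linearize through AM–GM, as in (2). They also handle implicitly given meta-path instances, which we do not.

Partitioning a relation into parts with controlled degrees is an older idea [Alon et al. 2007]. We have not found the greedy labeling or its analysis by Sperner's lemma in earlier work.

**Size bounds.** Padding a dense set up to a required size is due to Andersen and Chellapilla [2009] and Khuller and Saha [2009]. The ratio $1/2$ is known in polynomial time for graphs and hypergraphs [Khuller and Saha 2009; Chekuri et al. 2022]. For graphs it cannot be improved under the Small Set Expansion Hypothesis [Manurangsi 2018]. Thus the gain in Theorem 3(a) is the running time. We know of no earlier guarantee for the geometric measure with a lower size bound at general order $N$.

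## 7. CONCLUSION

For explicitly listed nonnegative tensors of fixed order, and for fixed $\varepsilon$, M-SIEVE gives two guarantees in linear time on a word RAM.

- **Without size bounds,** it attains $1-\varepsilon$ for both arithmetic and geometric average mass.
- **With a lower size bound,** it attains $1/2-\varepsilon$ and $0.575-\varepsilon$, respectively.

The results are theoretical, and we report no experiments. For the geometric measure, the hidden constant is exponential in $N\log(N/\varepsilon)$. Upper size bounds, and the suspiciousness and entry-surplus measures of Shin et al., are not covered.

## APPENDIX

## A. PROOFS

### A.1. Proof of Lemma 1

Write $\kappa_{\rm tot}=\sum_{v\in V'}\kappa(v)$, so that $\kappa_{\rm tot}\le(q+1)r|E'|$.

*Invariants.* The following hold throughout the algorithm.

1. A positive fresh share of $e$ lies at a lowest vertex of $e$. A positive stale share of $e$ lies at most one level above the lowest level in $e$.
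2. If $k_v\ge1$, then $\mathrm{held}(v)\ge b(v)$.

The first holds because levels only increase, fresh shares are placed at lowest vertices, and a vertex is raised only when all its shares are fresh. The second holds because a vertex is above its capacity when it is raised, and a push never takes it below its capacity.

*Time.* Stale shares at $v$ are created only when $v$ is raised. Consider the pushes from $v$ after one raise of $v$ and before the next. At most $d(v)$ of them exhaust a stale share.

Each other push moves more than $\delta b(v)$ and leaves $\mathrm{held}(v)=b(v)$. After the first such push, the stale total at $v$ is at most $b(v)$, so fewer than $q$ more can follow. Hence there are at most $\kappa(v)$ pushes per raise.

Keep a list of the overloaded vertices and, at each vertex, a list of its positive stale shares. A push then costs $O(r)$, and a raise of $v$ costs $O(d(v))$. The stopping rule ensures $\sum_v\kappa(v)k_v\le(T+1)\kappa_{\rm tot}$. The total is $O(rT\kappa_{\rm tot})=O(r^2|E'|q^2\log q)$.

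*Part (a).* The weight of an edge inside $U$ is held by vertices of $U$. Therefore
$$M'(U)\le\sum_{v\in U\cap V'}\mathrm{held}(v)\le(1+\delta)b(U).$$

*Part (b).* Put $y_v=2^{\ell(v)/q}$ and $\Phi=\sum_{v\in V'}b(v)y_v$. Initially, $\kappa(v)\le b(v)y_v<2\kappa(v)$. When DENSE is returned, Jensen's inequality gives
$$\Phi\ge\sum_v\kappa(v)2^{k_v/q}\ge\kappa_{\rm tot}2^{T/q}\ge2q\,\kappa_{\rm tot}.$$
The vertices that were never raised thus contribute at most $2\kappa_{\rm tot}\le\delta\Phi$ to $\Phi$. By the two invariants,
$$\sum_{e\in E'}w_e\min_{v\in e}y_v\ge2^{-\delta}\sum_v\mathrm{held}(v)\,y_v\ge2^{-\delta}(1-\delta)\Phi\ge(1-2\delta)\Phi .$$

Let $U_\tau=\{v\in V':y_v\ge\tau\}$. The left side equals $\int_0^\infty M'(U_\tau)\,d\tau$, and $\Phi=\int_0^\infty b(U_\tau)\,d\tau$. Some nonempty $U_\tau$ therefore satisfies the claim.

To find it, bucket the vertices by level and the edges by their lowest level, and take suffix sums. The number of buckets is at most one more than the initial spread plus $(T+1)\kappa_{\rm tot}$. ∎

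### A.2. Proof of Lemma 4

Let $e\notin E_a$. Put $p=p(e)$ and $d=\max_g(a_g-p_g)$. Then $d>J$ and $d>h(p)-h(a)$. Charge $w_e$ to the vertex $v_g(e)$, where $g$ attains the maximum.

The vector $z=p-a+d\mathbf 1$ is nonnegative, and
$$h(z)=h(p)-h(a)+Gd<2Gd .$$
For a given $d$, at most $(2Gd)^G$ labels $p$ can therefore occur.

Fix $v\in V_g$. By (5), the edges with one such label charge $v$ at most
$$\mathrm{load}(v,p)<2^{1+p_g}c(v)=2^{1-d}\,2^{a_g}c(v).$$
The inequality $y\le2^y$ at $y=d/(2G)$ gives $(2Gd)^G\le(2G)^{2G}2^{d/2}$. The total charge to $v$ is thus at most
$$2^{a_g}c(v)(2G)^{2G}\sum_{d>J}2^{1-d/2}\le2^{a_g}c(v)\cdot5(2G)^{2G}2^{-J/2}\le\frac{\delta\,2^{a_g}c(v)}G\le\delta\,b_\theta(v).$$
Every discarded edge inside $U$ is charged to a vertex of $U$. Summing over $U$ proves the lemma. ∎

### A.3. Proof of Lemma 5

Put $\sigma_e=(h(p(e))-s_0)_+$. Suppose that $e\in E_a$ and $h(a)\ge s_0$. Then $z=p(e)+(J+\sigma_e)\mathbf 1-a$ is nonnegative, and
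$$h(z)\le\sigma_e+G(J+\sigma_e)<2G(J+\sigma_e).$$
So $e$ belongs to at most $(2G(J+\sigma_e))^G$ of these sets.

We have $\lambda2^{-s_0/G}\le8$. By Lemma 3, for each integer $i\ge0$, at most $8\Gamma2^{-i/G}m$ edges have $\sigma_e=i+1$. Since $J+i+1\le J(i+2)$,
$$\sum_{h(a)\ge s_0}|E_a|\le(2GJ)^G\,m\Big(1+8\Gamma\sum_{i\ge0}(i+2)^G2^{-i/G}\Big).$$
The bound $(i+2)^G\le(2G^2)^G2^{(i+2)/(2G)}$ shows that the series is at most $(2G)^{O(G)}$. Finally, $\Gamma\le r^{O(G)}$ and $J\le r^{O(1)}\log q$. ∎
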